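# Regularized Geodesic Distances on Meshes Cannot Be Both Accurate and Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelstein, Guillen, Solomon and Ben-Chen compute regularized geodesic distances under the constraint $|\nabla u|\le1$, and ask whether they satisfy the triangle inequality. We show that on a mesh the constraint itself is an obstruction. Take continuous elements of fixed degree on any sufficiently dense mesh covering a Euclidean ball of dimension at least two. A distance matrix that obeys both the constraint and the triangle inequality then has an error of at least a fixed fraction of the radius, whatever the regularizer and the shape of the elements. A similar bound holds on quasi-uniform meshes of closed surfaces. There, for linear elements and Lipschitz first-order regularizers, we prove a uniform convergence rate, so the minimizers violate the triangle inequality whenever the mesh size $h$ and the weight $\alpha$ are small. On uniformly subdivided flat tori with $\alpha\le h$ we find the exact orders for these minimizers: the error and the largest violation are $\Theta(h\log(1/h))$, and the fraction of violating triples is $\Theta(\sqrt{h\log(1/h)})$.

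## 1 Introduction

Many algorithms that consume a distance matrix, such as clustering and nearest-neighbor search, rely on the triangle inequality. It is therefore natural to want an approximate geodesic distance that is still a metric.

Edelstein et al. [2023] obtain regularized distances from a convex problem with the constraint $|\nabla u|\le1$. They prove that their Dirichlet-regularized distance on the circle is a metric, and ask whether their all-pairs distance is one in general. On their test mesh, between 0.09% and 2.04% of the vertex triples violate the triangle inequality. One might hope to remove these violations with a better mesh, with the quadratic elements that they also propose, or with another regularizer.

We show that none of these remedies can give a convergent family of metrics. A finite element function cannot reproduce the tip of a cone, so the constraint forces short distances to be underestimated. The triangle inequality adds these losses along a chain of vertices, and the total does not shrink under refinement. The minimizers themselves do converge, so they must violate the inequality, and on structured meshes we determine by how much. These results concern the discrete problems. They hold regardless of the answer to the question on smooth surfaces.

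### 1.1 Related Work

*Gradient constraints.* The unregularized convex formulation is due to Belyaev and Fayolle [2020]. Générau et al. [2022a] analyze the Dirichlet-regularized problem on closed manifolds. For linear elements and a fixed weight, they prove an $L^1$ error of $O(h^{1/2})$ by rounding off the cone at the source [2022b, Proposition 5.3]. For small weights we improve this to the optimal rate, in the maximum norm. Antil et al. [2024] treat gradient constraints with nonconforming elements, to which our lower bound does not apply. We know of no earlier lower bound that relates the discrete constraint to the triangle inequality.

*Graph distances.* Shortest paths in a periodic graph remain anisotropic at large scales [Fritz 2013]. That error can be removed by choosing a better graph [Radin and Sadun 1996; Burago and Ivanov 2015]. The error found here persists for every choice of mesh.

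*Techniques.* The rate $h\log(1/h)$ is familiar from upwind schemes with a point source [Zhao 2005]. Their analysis uses a comparison principle, whereas our discrete constraint is not even preserved by vertexwise maxima. We use soft maxima instead, in the spirit of Varadhan's formula [1967], together with the classical device of exponential test functions. The main lower bound uses Vitali's covering lemma and a Crofton-type average over lines.

### 1.2 Contributions

We prove:

- A mesh-independent lower bound on the error of any constrained metric, for elements of any fixed degree (Section 3).
- Maximum-norm error bounds for linear elements on regular surface meshes, which imply that the computed distances are not metrics when $h$ and $\alpha$ are small (Section 4).
- The optimal trade-off between error and violation for linear elements on structured meshes of flat tori, and the exact orders attained there by the minimizers when $\alpha\le h$ (Section 5).

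## 2 Background

### 2.1 The Discrete Problems

Consider a triangle mesh with vertex set $\mathcal V$, $n=|\mathcal V|$, and total area $A$. The area $A_x$ of a vertex is one third of the area of its faces. We identify a function on $\mathcal V$ with its piecewise linear interpolant, and set
$$K=\{u:\ |\nabla u|\le1\text{ on every face}\}.$$
Let $\mathcal E(u)=\sum_T|T|\,F_T(\nabla u)$, where for each face $T$ the function $F_T$ is convex and $\Lambda$-Lipschitz on the closed unit disc. This includes the Dirichlet regularizer $F_T(\xi)=|\xi|^2/2$ and vector field alignment.

For $\alpha\ge0$, the fixed-source problem of Edelstein et al. with source $x$ is
$$\boxed{\ \text{Minimize }\ \alpha\mathcal E(u)-\int u\quad\text{subject to }\ u\in K,\ \ u(x)\le0.\ }\tag{1}$$
Their all-pairs problem is
$$\boxed{\begin{array}{rl}\text{Minimize}&\alpha\sum_xA_x\big[\mathcal E(U(x,\cdot))+\mathcal E(U(\cdot,x))\big]-\sum_{x,y}A_xA_yU(x,y)\\[2pt] \text{subject to}&U(x,\cdot)\in K,\ \ U(\cdot,x)\in K,\ \ U(x,x)\le0\ \text{ for all }x.\end{array}}\tag{2}$$
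By an *output* we mean a matrix whose rows minimize (1), the average of such a matrix and its transpose, or a minimizer of (2).

### 2.2 Constrained Matrices

Our lower bounds on the error use only the constraints. Suppose that for each vertex $x$ we have a continuous function $u_x$, polynomial of degree at most $k$ on each element, with $u_x(x)\le0$ and $|\nabla u_x|\le1$ throughout each element. We call a matrix $W$ *constrained of degree $k$* if, for some such family, either
$$W(x,y)\le u_x(y)\ \text{ for all }x,y,\qquad\text{or}\qquad W(x,y)\le\tfrac12\big(u_x(y)+u_y(x)\big)\ \text{ for all }x,y.$$
Every output is constrained, and this remains true with any other regularizer, including the Hessian energy. The class is also closed under lowering entries, as one does when repairing a matrix by shortest paths.

With $d$ the geodesic distance, the *error* and the *defect* of $W$ are
$$\operatorname{err}(W)=\max_{x,y}|d(x,y)-W(x,y)|,\qquad\operatorname{def}(W)=\max_{x,y,z}\big(W(x,z)-W(x,y)-W(y,z)\big)_+ .$$
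Note that $\operatorname{def}(W)\le3\operatorname{err}(W)$. We write $\operatorname{frac}(W)$ for the fraction of ordered vertex triples that violate the triangle inequality.

### 2.3 Regular Meshes

Let $M$ be a smooth closed connected Riemannian surface, and fix $\sigma\in(0,1)$ and $L>0$. A mesh of flat triangles is a *regular mesh of $M$ of size $h$* if:

- every face has diameter at most $h$ and inradius at least $\sigma h$;
- it is identified with $M$ by a homeomorphism that, on each face, is smooth, has second derivatives bounded by $L$, and changes lengths by a factor in $[1-Lh^2,1+Lh^2]$.

Fine quasi-uniform, shape-regular inscribed meshes qualify, via closest-point projection [Dziuk and Elliott 2013]. Regular meshes have $n\asymp h^{-2}$.

We write $\ell=h\log(1/h)$. In statements about regular meshes, $h$ is sufficiently small. The threshold for $h$ and the positive constants $c,C$ may depend on $M,\sigma,L,\Lambda$, but not otherwise on the mesh.

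## 3 The Lower Bound

The main theorem covers planar and volumetric meshes, with no condition on angles or grading.

**Theorem 3.1.** *For every $m\ge2$ and $k\ge1$ there is $c=c(m,k)>0$ with the following property. Let a finite simplicial mesh in $\mathbb R^m$ cover a closed ball $B$ of radius $R$, and suppose every point of $B$ is within $cR$ of a vertex. Let $n$ be the number of vertices in $B$. Then every constrained matrix $W$ of degree $k$, restricted to these vertices, satisfies*
$$\operatorname{err}(W)\ge cR\qquad\text{or}\qquad\operatorname{def}(W)\ge cR\,n^{-1/m}.$$
*In particular, if $W$ satisfies the triangle inequality then $\operatorname{err}(W)\ge cR$.*

Since the statement is local, it transfers to curved surfaces.

**Theorem 3.2.** *Let $O\subset M$ be open and nonempty. On a regular mesh, every constrained matrix $W$ of degree $k$, restricted to the vertices in $O$, satisfies $\operatorname{err}(W)\ge c$ or $\operatorname{def}(W)\ge ch$. Here $c$ and the threshold for $h$ also depend on $O$ and $k$.*

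The proofs are in Supplemental 1. The difficulty with arbitrary meshes is that a fan of thin triangles approximates one cone very well. However, it cannot serve two nearby sources at once. We find many vertices at which a loss is unavoidable, and join some of them by a nearly straight chain.

### 3.1 The Equilateral Mesh

The constant in Theorem 3.1 comes from a compactness argument, and we do not optimize it. On the equilateral mesh the best relative error can be computed exactly: it is $1-\sqrt3/2\approx13.4\%$ at every resolution.

**Theorem 3.3.** *Divide an equilateral triangle of side $1$ into $N^2$ congruent equilateral faces. If $W$ is constrained of degree one and $\operatorname{def}(W)=0$, then*
$$\sum W(x,y)\le\frac{\sqrt3}2\sum|x-y|,$$
*where the sums run over the ordered pairs of endpoints of the maximal straight lines of the mesh. Hence $\operatorname{err}(W)>0.066$. Conversely, there is a metric $W$, feasible for (2), with $\frac{\sqrt3}2d\le W\le d$.*

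(See Supplemental 2.)

## 4 Convergence of the Minimizers

The next theorem shows which alternative in Theorem 3.2 applies to the computed distances.

**Theorem 4.1.** *On a regular mesh, for $0\le\alpha\le1/4$, every output $W$ satisfies*
$$\operatorname{err}(W)\le C(h+\alpha)\log\frac1{h+\alpha}.$$

Together with Theorem 3.2 for $O=M$, this gives the following.

**Corollary 4.2.** *There are $\alpha_0,h_0,c>0$, depending only on $M,\sigma,L,\Lambda$, such that on every regular mesh with $h\le h_0$, and for every $\alpha\in[0,\alpha_0]$, every output has $\operatorname{def}(W)\ge ch$. In particular, the minimizer of (2) is not a metric.*

For the Dirichlet regularizer we can also keep $\alpha$ fixed. Let $u_\alpha$ be the minimizer of $\int_M(\frac\alpha2|\nabla u|^2-u)$ among $1$-Lipschitz functions on $M$ with $u(b)\le0$.

**Theorem 4.3.** *Fix $b\in M$ and a sufficiently small $\alpha>0$. On a regular mesh having $b$ as a vertex, the Dirichlet minimizer $u_h$ of (1) with source $b$ satisfies $\|u_h-u_\alpha\|_\infty\le C\ell$. Here $C$ and the threshold for $h$ also depend on $\alpha$ and $b$.*

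Both theorems rest on the fact that $K$ is exactly closed under the vertexwise soft maximum $\eta\log(e^{u/\eta}+e^{v/\eta})$ once $\eta\ge4h/\sigma$. The proofs are in Supplemental 3–5.

## 5 Exact Orders on Structured Meshes

Let $M$ be a flat torus, and let $R$ be half its injectivity radius. We call a regular mesh *structured* if its faces are straight triangles in $M$ and its edges have at most $q$ directions. Regular grids and repeated midpoint subdivisions of any fixed straight triangulation are examples. In this section elements are linear, and constants may also depend on $q$.

**Theorem 5.1.** *On a structured mesh, let $u\in K$ and $u(x)\le0$ for some $x\in M$. For $0<r\le R$, the mean of $r-u$ over the circle of radius $r$ about $x$ is at least $ch\log(r/h)-Ch$.*

Thus Theorem 4.1 is sharp for $\alpha\le h$. Theorem 4.3 is sharp as well, because $u_\alpha=d(b,\cdot)$ near $b$. We can also determine the least violation compatible with a prescribed accuracy.

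**Theorem 5.2.** *On a structured mesh, for $C\ell\le\varepsilon\le c$,*
$$\inf\{\operatorname{def}(W):\ W\text{ constrained of degree one},\ \operatorname{err}(W)\le\varepsilon\}\ \asymp\ h\log(1/\varepsilon).$$
*The upper bound is attained by a symmetric matrix that is feasible for (2).*

Taking $\varepsilon$ fixed shows that the order $h$ in Theorem 3.2 cannot be improved. The last theorem includes the statistic that Edelstein et al. report in their experiments.

**Theorem 5.3.** *On a structured mesh, for $0\le\alpha\le h$, every output $W$ satisfies*
$$\operatorname{err}(W)\asymp\operatorname{def}(W)\asymp h\log(1/h),\qquad\operatorname{frac}(W)\asymp\sqrt{h\log(1/h)}.$$

The violating fraction therefore decays only like $n^{-1/4}\sqrt{\log n}$. The three theorems are proved in Supplemental 6.

## 6 Conclusions and Future Work

With continuous elements of fixed degree, the gradient constraint, the triangle inequality and convergence to the geodesic distance are incompatible. A convergent scheme that returns metrics must therefore change how the constraint is discretized. Our results leave room for nonconforming elements and for constraints imposed only at quadrature points. Other open questions are the best constant in Theorem 3.1, and whether specially designed regular meshes can avoid the logarithm in Theorem 5.1 for all sources at once.

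---

# Supplemental Material

## 1 Proof of the Lower Bound (Section 3)

Scale so that $B$ is the unit ball. For a vertex $p\in B$, define the *deficit*
$$D_p(y)=|y-p|-u_p(y),\qquad y\in B.$$
Since $u_p$ is $1$-Lipschitz on $B$ and $u_p(p)\le0$, the deficit is nonnegative, $2$-Lipschitz, and nondecreasing along rays from $p$. Both cases in the definition of a constrained matrix give
$$W(p,p')\le|p-p'|-\tfrac12D_p(p').\tag{S1}$$

### 1.1 Two Sources Force a Loss

**Lemma S1.** *There is $\kappa=\kappa(m,k)\in(0,1]$ with the following property. Let $x,x'$ be vertices with $r=|x-x'|>0$ and $B(x,4r)\subset B$. Suppose that an open ball $B(w,r/3)$ with $|w-x|\le r$ contains no vertex. Then there are $p\in\{x,x'\}$ and a unit vector $e$ such that*
$$D_p(p+te')\ge\kappa r/2\quad\text{whenever }\ t\ge3r,\ \ |e'|=1,\ \ |e'-e|\le\kappa/12,\ \ p+te'\in B.$$

*Proof.* Move $w$ a distance $r/6$ perpendicularly away from the line $xx'$, and call the result $y$. Then $y$ is at distance at least $r/6$ from that line and from every vertex, and $|y-x|\le7r/6$. Take a simplex containing $y$. Walking from $y$ toward one of its vertices gives a segment $\Sigma$ of length $r/6$ inside it. On $\Sigma$, both $u_x$ and $u_{x'}$ are polynomials of degree at most $k$ in arc length.

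The line containing $\Sigma$ misses at least one of $x,x'$. The distance to that point has the form $\sqrt{(t-t_0)^2+b^2}$ with $b\ne0$, which is not a polynomial on any interval. Hence
$$\max_{p\in\{x,x'\}}\ \min_{\deg P\le k}\ \max_{z\in\Sigma}\ \big||z-p|-P(z)\big|>0.$$
After a similarity that fixes the positions of $x,x'$ with $r=1$, this quantity is a continuous function of $y$ and the direction of $\Sigma$. These range over the compact set defined by $|y-x|\le7/6$ and $\operatorname{dist}(y,\text{line }xx')\ge1/6$. So the quantity is at least $\kappa r$, and $D_p(z)\ge\kappa r$ for some $p\in\{x,x'\}$ and $z\in\Sigma$.

As $|z-p|<3r$, monotonicity gives a unit vector $e$ with $D_p(p+3re)\ge\kappa r$. Replacing $e$ by $e'$ loses at most $6r\kappa/12$. A second use of monotonicity finishes the proof. ∎

We call a triple $(p,r,e)$ with the property in Lemma S1 a *site*.

### 1.2 Proof of Theorem 3.1

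Assume $c\le1/100$. Further conditions on $c$ appear in Step 2.

*Step 1: many separated sites.* Let
$$G=\{z:\ |z|\le\tfrac12,\ \operatorname{dist}(z,\mathcal V)\ge\tfrac14n^{-1/m}\}.$$
Then $|G|\ge(2^{-m}-4^{-m})|B|\ge4^{-m}|B|$.

Given $z\in G$, let $x$ be a nearest vertex and $s=|z-x|\le c$. Among the vertices at distance at least $s$ from $x$, let $x'$ be nearest to $x$, and put $r=|x-x'|\ge s$. The density assumption, applied to a point at distance $2c$ from $x$, shows that $x'$ exists and $r\le3c$.

If $r\le3s$, the open ball $B(z,r/3)$ contains no vertex. If $r>3s$, the annulus $\{s<|y-x|<r\}$ contains no vertex, and it contains an open ball of radius $r/3$ centered at distance $2r/3$ from $x$. In both cases Lemma S1 yields a site $(p,r,e)$ with
$$|z-p|\le2r,\qquad\tfrac14n^{-1/m}\le r\le3c.\tag{S2}$$

The finitely many balls $B(p,3r)$ obtained in this way lie in $B$ and cover $G$. By Vitali's lemma, there is a disjoint subfamily $B(p_i,3r_i)$ whose threefold dilates cover $G$. Therefore
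$$\sum_ir_i^m\ge36^{-m},\qquad|p_i-p_j|\ge3(r_i+r_j)\quad(i\ne j).$$

*Step 2: a line that passes many sites.* Put $\gamma=\kappa/100$. Choose a unit vector $\omega$ uniformly at random, and a line with direction $\omega$ through a uniform point of the unit ball of $\omega^\perp$. Say that the line *catches* the site $(p_i,r_i,e_i)$ if $|\omega-e_i|\le\gamma$ and the line passes within $\gamma r_i$ of $p_i$. This has probability $c_1r_i^{m-1}$, with $c_1=c_1(m,k)>0$. Taking expectations, some line satisfies
$$S:=\sum_{\text{caught}}r_i\ \ge\ S_0:=c_136^{-m}.$$
Since $S_0$ does not depend on $c$, we may require $c\le\min\{S_0/6,\ \kappa/32,\ \kappa S_0/20\}$.

*Step 3: adding the losses.* Number the caught sites $1,\dots,N$ in the order of their projections on the line. Since $r_N\le3c\le S/2$, we have $N\ge2$ and $\sum_{i<N}r_i\ge S/2$.

Write $p_{i+1}-p_i=a_i\omega+b_i$ with $a_i\ge0$ and $b_i\perp\omega$, and let $L_i=|p_{i+1}-p_i|$. Then $|b_i|\le\gamma(r_i+r_{i+1})$ and $L_i\ge3(r_i+r_{i+1})$, so
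$$L_i-a_i\le\frac{|b_i|^2}{L_i}\le\frac{\gamma^2}3(r_i+r_{i+1}),\qquad\text{and hence}\qquad\sum_{i<N}L_i\le|p_N-p_1|+\gamma^2S.$$
The direction of $p_{i+1}-p_i$ is within $2|b_i|/L_i\le\gamma$ of $\omega$, and so within $2\gamma\le\kappa/12$ of $e_i$. Lemma S1 and (S1) give
$$W(p_i,p_{i+1})\le L_i-\kappa r_i/4.$$

Suppose that $\tau:=\operatorname{def}(W)<cn^{-1/m}$. By (S2), $\tau\le\kappa r_i/8$ for every $i$. Consequently,
$$W(p_1,p_N)\le\sum_{i<N}\Big(L_i-\frac{\kappa r_i}4+\tau\Big)\le|p_N-p_1|+\gamma^2S-\frac{\kappa S}{16}\le|p_N-p_1|-\frac{\kappa S}{20}.$$
Thus $\operatorname{err}(W)\ge c$. ∎

### 1.3 Proof of Theorem 3.2

Let $c_0=c(2,k)$ be the constant of Theorem 3.1. Let $\varphi$ be normal coordinates on a small geodesic disc of radius $4R$ in $O$. They distort lengths by a factor $1+O(R^2)$. Let $\Psi$ be the piecewise linear interpolant of $\varphi$.

By the interpolation estimate (S3) below, on the Euclidean disc $B_{3R}$ the map $\Psi\circ\varphi^{-1}$ differs from the identity by a map whose size and Lipschitz constant are $O(h)$. It is therefore injective, and its image contains $B_{2R}$. So $\Psi$ carries the faces inside the geodesic disc of radius $3R$ to a planar mesh that covers $B_R$ and has edges of length at most $2h$.

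Put $\delta=C(R^2+h)$. The functions $u_x\circ\Psi^{-1}/(1+\delta)$ have degree $k$ and gradient norm at most one. Hence $W/(1+\delta)$ is constrained on the planar mesh. Its Euclidean error in $B_R$ is at most $\operatorname{err}(W)+C\delta R$, and its defect is at most $\operatorname{def}(W)$.

Fix $R$, and then take $h$ small, so that $C\delta\le c_0/2$ and $2h\le c_0R$. Theorem 3.1 gives $\operatorname{err}(W)\ge c_0R/2$ or $\operatorname{def}(W)\ge c_0Rn^{-1/2}\ge ch$. ∎

## 2 The Equilateral Mesh (Section 3.1)

*Proof of Theorem 3.3.* Let $h=1/N$. In a face $xyz$, the midpoint of $yz$ is at distance $\sqrt3h/2$ from $x$. Since $u_x$ is affine on the face,
$$u_x(y)+u_x(z)\le\sqrt3\,h.$$
Every edge belongs to exactly one upward-pointing face. Summing over the corners of these faces shows that the sum of $W$ over all directed edges is at most $\sqrt3/2$ times their total length.

The directed edges partition into directed maximal lines, and the triangle inequality along each line gives the stated inequality. In each direction the lines have lengths $h,2h,\dots,1$, whose mean exceeds $1/2$. So $\operatorname{err}(W)>\frac12(1-\frac{\sqrt3}2)>0.066$.

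For the converse, let $\|\xi\|=\max_j\nu_j\cdot\xi$, where the $\nu_j$ are the six unit normals to the edge directions. This is a norm with $\frac{\sqrt3}2|\xi|\le\|\xi\|\le|\xi|$. It is linear, with unit gradient, on each sector between consecutive edge directions. Hence $W(x,y)=\|x-y\|$ is feasible for (2). ∎

## 3 Soft Maxima and Rounded Cones (Section 4)

From now on meshes are regular, and $I$ denotes piecewise linear interpolation. An affine function bounded in absolute value by $b$ at the vertices of a face has gradient norm at most $b/(\sigma h)$, because the face contains a disc of radius $\sigma h$.

Let $\psi$ be a $C^{1,1}$ function on $M$ near a face, with $|\nabla\psi|\le C$ and $|\nabla^2\psi|\le H$ on that face. Applying the previous remark to a Taylor remainder gives
$$|\nabla I\psi-\nabla\psi|\le Ch(H+1)\quad\text{on the face}.\tag{S3}$$
Here both gradients are taken in the flat metric of the face, which changes their norms by a factor $1+O(h^2)$. For straight triangles in the plane, the term $+1$ and this factor are absent.

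**Lemma S2.** *Let $\eta\ge4h/\sigma$, and let $T$ be a face with a vertex $x_0$.*

(a) *If finitely many functions $u_j$ are affine on $T$ with $|\nabla u_j|\le1$, then the interpolants of $\eta\log\sum_je^{u_j/\eta}$ and $-\eta\log\sum_je^{-u_j/\eta}$ have gradient norm at most $1$ on $T$.*

(b) *If $z$ is affine on $T$ with $|\nabla z|\le2$, and $\phi=Ie^{z/\eta}$, then $\frac12\le\phi/\phi(x_0)\le2$ on $T$, and*
$$\nabla\phi=\frac{\phi(x_0)}\eta(\nabla z+\zeta),\qquad|\zeta|\le\tfrac12|\nabla z|.$$
*In particular, $|\nabla\phi|\le3\phi|\nabla z|/\eta\le6\phi/\eta$.*

*Proof.* We use $0\le e^t-1-t\le t^2$ for $|t|\le1/2$.

(a) By a change of sign it suffices to treat $\psi=\eta\log\sum_je^{u_j/\eta}$. Let $p_j=\nabla u_j$, and let $w_j$ be the probability weights proportional to $e^{u_j(x_0)/\eta}$. Put
$$\bar p=\sum_jw_jp_j,\qquad\mathrm{Var}=\sum_jw_j|p_j-\bar p|^2\le1-|\bar p|^2\le2(1-|\bar p|).$$
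For $x_0+\xi\in T$,
$$\psi(x_0+\xi)-\psi(x_0)-\bar p\cdot\xi=\eta\log\sum_jw_je^{(p_j-\bar p)\cdot\xi/\eta}\ \in\ [0,\ \mathrm{Var}\,h^2/\eta].$$
Therefore $|\nabla I\psi|\le|\bar p|+\mathrm{Var}\,h/(\sigma\eta)\le|\bar p|+\mathrm{Var}/4\le1$.

(b) We have $e^{z(x_0+\xi)/\eta}=\phi(x_0)e^t$, where $t=\nabla z\cdot\xi/\eta$ and $|t|\le1/2$. Interpolating the remainder $e^t-1-t$ gives $|\zeta|\le|\nabla z|^2h/(\sigma\eta)\le|\nabla z|/2$. ∎

For $a>0$ and $0\le\theta\le1/2$, define a profile $\rho_\theta$ by
$$\rho_\theta(0)=0,\qquad\rho_\theta'(t)=\min\Big\{\frac t{t+a},\ 1-\theta\Big\}.$$
Integration gives
$$t-\rho_0(t)=a\log(1+t/a),\qquad0\le(1-\theta)t-\rho_\theta(t)\le a\log(1/\theta)\quad(\theta>0).\tag{S4}$$

**Lemma S3.** *Let $0\le w\le C_0$ be $1$-Lipschitz on an open subset of $M$. Suppose $w$ vanishes at no more than one point, and is locally $C^{1,1}$ elsewhere with $|\nabla^2w|\le C_0/w$. If $a=C_1h$, with $C_1$ large enough in terms of $C_0$, then on every face in that set*
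$$|\nabla I\rho_\theta(w)|\le1,\qquad|\nabla I\rho_0(w)-\nabla w|\le\frac{Ch}{w+h}\ \text{ a.e.}$$
*For straight triangles in the plane, $w$ need not be bounded.*

*Proof.* We have $0\le\rho_\theta'\le t/(t+a)$ and $0\le\rho_\theta''\le1/(t+a)$. Thus $\psi=\rho_\theta(w)$ is $C^{1,1}$, also across the zero of $w$, and
$$|\nabla\psi|\le1-\frac a{w+a},\qquad|\nabla^2\psi|\le\frac{C_0+1}{w+a}.$$
For $2h\le a\le1$, the quantity $w+a$ varies by a factor of at most two on a face. By (S3), interpolation and the change of metric together alter the gradient by at most $C_2h/(w+a)$, where $C_2$ does not depend on $a$. Take $C_1\ge\max\{2,C_2\}$ to get the first bound. The second follows because $1-\rho_0'(w)=a/(w+a)$. Boundedness of $w$ was used only to absorb the terms that are absent in the plane. ∎

## 4 Convergence to the Geodesic Distance (Section 4)

**Lemma S4.** *There is a matrix $V$, feasible for (2), with $V\ge d-C\ell$.*

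*Proof.* Fix $r_0$ smaller than half the injectivity radius. Lemma S3 applies to $d(\cdot,y)$ on $B(y,2r_0)$, uniformly in $y$. Let $\eta=4h/\sigma$ and $\delta=C_3\ell$, with $C_3$ chosen below. For a function $f$ on $\mathcal V$ that is $(1-\delta)$-Lipschitz with respect to $d$, set
$$Sf(x)=-\eta\log\sum_{y\in\mathcal V:\ d(x,y)\le r_0}\exp\Big(-\frac{f(y)+\rho_0(d(x,y))}\eta\Big).$$
By (S4), for all vertices $x,y$,
$$f(y)+\rho_0(d(x,y))\ge f(x)+\delta\,d(x,y)-C\ell,$$
and the left side equals $f(x)$ when $y=x$. As $n\le Ch^{-2}$, it follows that $f-C\ell\le Sf\le f$. For $C_3$ large, it also follows that every term with $d(x,y)\ge r_0/2$ is at most $h^4$ times the term $y=x$.

Fix a face with a vertex $x_0$. At its other two vertices, replace the range of summation by the one used at $x_0$. Only terms of the small kind are added or removed, so the values change by at most $\eta nh^4\le Ch^3$. The modified values are a soft minimum of the functions $f(y)+I\rho_0(d(\cdot,y))$. By Lemmas S2(a) and S3, their interpolant has gradient norm at most one. Hence $|\nabla Sf|\le1+Ch^2$, and $(1-h)Sf\in K$.

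Let $S_1$ and $S_2$ denote $S$ acting on the first and second variable of a matrix. They commute, since both compositions give the same double sum. Each preserves a Lipschitz bound in the other variable, since $S$ is monotone and commutes with adding constants. Therefore
$$V=(1-h)\,S_1S_2\big[(1-\delta)d\big]$$
has rows and columns in $K$, and satisfies $d-C\ell\le V\le d$. ∎

*Proof of Theorem 4.1.* Let $U$ minimize (2). Feasibility gives $U\le d+Ch^2$. For the opposite bound, put $\eta=\max\{4/\sigma,24\Lambda\}(h+\alpha)$, and define entrywise
$$\Phi=e^{(V-U)/\eta},\qquad U_t=\eta\log\frac{e^{U/\eta}+te^{V/\eta}}{1+t}=U+t\eta(\Phi-1)+O(t^2).$$
For $t>0$, the rows and columns of $U_t$ lie in $K$ by Lemma S2(a), and its diagonal is nonpositive. So $U_t$ is feasible.

Compare the objectives of $U_t$ and $U$, use that each $F_T$ is $\Lambda$-Lipschitz, and let $t\to0$. With $P=\sum_{x,y}A_xA_y\Phi(x,y)$, Lemma S2(b) gives
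$$P-A^2\le\alpha\Lambda\sum_xA_x\int\big(|\nabla\Phi(x,\cdot)|+|\nabla\Phi(\cdot,x)|\big)\le\frac{12\alpha\Lambda}\eta P\le\frac P2.$$
Thus $P\le2A^2$.

The function $V-U$ is $3$-Lipschitz in each variable. Hence $\Phi\ge c\max\Phi$ on all pairs within distance $4(h+\alpha)$, in each variable, of a maximizing pair. These pairs have total weight $\sum A_xA_y\ge c(h+\alpha)^4$. So $\max\Phi\le C(h+\alpha)^{-4}$, and
$$U\ge V-C\eta\log\frac1{h+\alpha}\ge d-C(h+\alpha)\log\frac1{h+\alpha}.$$
For (1), apply the same argument in one variable, with the row $V(x,\cdot)$. Symmetrization does not increase the error. ∎

## 5 Convergence at a Fixed Weight (Section 4)

*Proof of Theorem 4.3.* Write $u=u_\alpha$ and $r=d(b,\cdot)$. We use the following result of Générau et al. [2022a, Theorem 1.3 (T1)–(T2) and Proposition 1.7, with their parameter equal to $2/\alpha$]. For sufficiently small $\alpha$, the function $u$ is locally $C^{1,1}$ on $M\setminus\{b\}$, equals $r$ near $b$, and minimizes the same functional among all $H^1$ functions bounded above by $r$.

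It follows that $f=1+\alpha\Delta u$ is nonnegative and integrable, vanishes on $\{u<r\}$, and satisfies $f\ge c/r$ near $b$. On $\{u<r\}$ the function $u$ is superharmonic, with boundary values bounded away from zero. Hence $cr\le u\le r$ on $M$, and Lemma S3 applies to $u$. So
$$v=I\rho_0(u)\in K,\qquad v(b)=0,\qquad|v-u|\le C\ell.$$

Transfer the weak form of $-\alpha\Delta u=1-f$ to the mesh, absorbing the Jacobian into $f$. For Lipschitz $\phi$ we get
$$\alpha\int X\cdot\nabla\phi=\int\big(1+O(h^2)\big)\phi-\int f\phi,\qquad X=\nabla u+O(h^2).\tag{S5}$$
By Lemma S3, $g=\nabla v-X$ satisfies $|g|\le Ch/(r+h)$. Therefore
$$|g|^2\le C(h^2+hf).\tag{S6}$$

Let $\eta=\lambda h\le1$, where $\lambda\ge4/\sigma$ will be fixed at the end. Until then, constants do not depend on $\lambda$. For $s=\pm1$ put
$$z=s(v-u_h),\quad\phi=Ie^{z/\eta},\quad P=\int\phi,\quad Q=\int f\phi,\quad D=\frac1\eta\int\phi|\nabla z|^2.$$
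We claim that for both signs
$$\alpha\int(\nabla z-sg)\cdot\nabla\phi+Q\le h^{-C}+Ch^2P.\tag{S7}$$

For $s=1$, the variation used in Supplemental 4 gives $\alpha\int\nabla u_h\cdot\nabla\phi\ge P-A$. Subtracting this from (S5) proves (S7).

For $s=-1$, use the feasible variation
$$-\eta\log\big(e^{-u_h/\eta}+te^{-v/\eta}\big)=u_h-t\eta\phi+O(t^2),$$
defined vertexwise. It gives $\alpha\int\nabla u_h\cdot\nabla\phi\le P$. By (S5), the left side of (S7) is then at most $2Q+Ch^2P$. On every face that meets $\{u=r\}$ we have $z\le C\ell$, because $u_h\le r+Ch^2$. So $\phi\le h^{-C}$ on these faces. As $f$ vanishes elsewhere, $Q\le Ch^{-C}$, and (S7) follows.

By Lemma S2(b), on a face with a vertex $x_0$,
$$(\nabla z-sg)\cdot\nabla\phi\ge\frac{\phi(x_0)}\eta\Big(\tfrac12|\nabla z|^2-\tfrac32|g||\nabla z|\Big)\ge\frac{\phi(x_0)}\eta\Big(\tfrac14|\nabla z|^2-\tfrac94|g|^2\Big).$$
Together with (S6) and (S7), this yields
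$$cD+Q\le h^{-C}+C\frac{h^2}\eta P+C\frac h\eta Q.$$
On the other hand, (S5), Lemma S2(b) and Cauchy–Schwarz give $P/2\le Q+C\sqrt{PD/\eta}$, so $P\le C(Q+D/\eta)$. Substituting,
$$cD+Q\le h^{-C}+C\lambda^{-2}D+C\lambda^{-1}Q.$$

Fix $\lambda$ large enough to absorb the last two terms. Then $D$, $Q$ and $P$ are bounded by a fixed power of $1/h$. So is $\max\phi$, since every vertex has area at least $ch^2$. Thus $s(v-u_h)\le C\ell$ for both signs, and the theorem follows from $|v-u|\le C\ell$. ∎

## 6 Structured Meshes (Section 5)

### 6.1 Proof of Theorem 5.1

Put $x$ at the origin, and let $\mathbf r(y)=y/|y|$. Define
$$\delta=1-\nabla u\cdot\mathbf r=\tfrac12|\nabla u-\mathbf r|^2+\tfrac12\big(1-|\nabla u|^2\big)\ge0.\tag{S8}$$
Let $G(r)$ be the mean of $r-u$ over the circle of radius $r$. Then $G(0)\ge0$, and $G'$ is the circular mean of $\delta$. It suffices to prove $G(2t)-G(t)\ge ch$ for $Ch\le t\le R/2$, and to sum over dyadic $t$.

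Choose a unit vector $e$ at an angle of at least $\pi/(2q)$ from all edge directions. Put
$$\Omega=\{y:\ t<|y|<2t,\ \angle(y,e)<\pi/(4q)\},\qquad J=\int_\Omega\delta,\qquad s=\sin\frac\pi{4q}.$$
In $\Omega$, every unit edge normal $\nu$ satisfies $|\nu\cdot\mathbf r|\ge s$.

Let $T,T'\subset\Omega$ be faces that share an edge with normal $\nu$. Let $p,p'$ be the gradients of $u$ on them, and $\delta_T=\min_T\delta$. We claim that
$$|p-p'|\le C(\delta_T+\delta_{T'}).\tag{S9}$$
This is immediate if $\delta_T+\delta_{T'}\ge s^2/32$. Otherwise, (S8) shows that $p$ and $p'$ are within $s/4$ of values of $\mathbf r$ on $T$ and $T'$. For $t\ge Ch$ these two values differ by at most $s/2$, so $|\nu\cdot(p+p')|\ge s$. Since $u$ is continuous, $p-p'$ is parallel to $\nu$. Hence
$$s|p-p'|\le\big||p|^2-|p'|^2\big|\le2(\delta_T+\delta_{T'}),$$
which proves (S9).

Fix a nonzero smooth function $0\le\chi_1\le1$, compactly supported in the sector corresponding to $t=1$, and let $\chi(y)=\chi_1(y/t)$. For $t\ge Ch$, every face meeting its support lies in $\Omega$. Integration by parts on each face and (S9) give
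$$\Big|\int\nabla u\cdot\nabla\chi\Big|\le Ch\sum_{T\subset\Omega}\delta_T\le CJ/h.$$
Since $\operatorname{div}\mathbf r=1/|y|$ and $\|\nabla\chi\|_{L^2}\le C$, we obtain from (S8)
$$ct\le\int\frac\chi{|y|}=-\int\nabla u\cdot\nabla\chi+\int(\nabla u-\mathbf r)\cdot\nabla\chi\le\frac{CJ}h+C\sqrt J.$$
Thus $J\ge cht$, and $G(2t)-G(t)\ge J/(4\pi t)\ge ch$. ∎

### 6.2 Proof of Theorem 5.2

For $x\in M$, let $\hat x$ be a nearest vertex, with ties broken by a fixed order. Then $d(x,\hat x)\le h$. Let $x$ be uniform on $M$, let $e$ be an independent uniform unit vector, and put $y=x+re$. For $0<r\le R$, define
$$E(r)=\mathbb E\big[r-W(\hat x,\hat y)\big].$$
The law of $(x,y)$ is invariant under exchanging the two points. So both cases in the definition of a constrained matrix give $E(r)\ge\mathbb E[r-u_{\hat x}(y)]-h$. Apply Theorem 5.1 to $u_{\hat x}-h$ with center $x$. This gives the first inequality in
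$$ch\log(r/h)-Ch\le E(r)\le\operatorname{err}(W)+2h,\tag{S10}$$
and the second holds because $d(\hat x,\hat y)\ge r-2h$.

*Lower bound.* Divide a random segment of length $R$ into $N=\lceil\varepsilon/h\rceil$ equal parts, and round the division points to vertices. The definition of the defect gives
$$E(R)\ge N\,E(R/N)-N\operatorname{def}(W).$$
If $\operatorname{err}(W)\le\varepsilon$, then (S10) yields
$$\operatorname{def}(W)\ge ch\log\frac R{2\varepsilon}-Ch\ge c'h\log\frac1\varepsilon,$$
provided $\varepsilon$ is below a small constant.

*Upper bound.* Write $M=\mathbb R^2/\Gamma$. Put $\eta=4h/\sigma$ and $\theta=\varepsilon/(2\operatorname{diam}M)$, and define
$$W(x,y)=-\eta\log\sum_{\gamma\in\Gamma}\exp\big(-\rho_\theta(|x-y+\gamma|)/\eta\big).$$
Because $\rho_\theta'\ge1/2$ on $[a,\infty)$, the sum is at most $C$ times its largest term. The matrix is symmetric with nonpositive diagonal. Lemmas S2(a) and S3, applied to partial sums on the lifted mesh, show that its rows lie in $K$.

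By (S4), $|W-(1-\theta)d|\le Ch\log(1/\theta)$. As $(1-\theta)d$ is a metric, $\operatorname{def}(W)\le Ch\log(1/\varepsilon)$. Also $\operatorname{err}(W)\le\varepsilon/2+C\ell\le\varepsilon$, once $\varepsilon/\ell$ exceeds a large constant. ∎

### 6.3 Proof of Theorem 5.3

Theorem 4.1 gives $\operatorname{err}(W)\le C\ell$, and hence $\operatorname{def}(W)\le C\ell$. By (S10),
$$c_*\ell\le E(r)\le C_*\ell\qquad\text{for }\sqrt h\le r\le R,\tag{S11}$$
and also $\operatorname{err}(W)\ge c\ell$.

*Upper bound on the fraction.* A violating triple satisfies $d(x,y)+d(y,z)\le d(x,z)+C\ell$. Fix $x$ and $z$, and a lift of $x$ to the plane. Then some lift of $y$ lies in one of a bounded number of ellipses, whose foci are the lift of $x$ and a lift of $z$. Each ellipse has major axis $d(x,z)+C\ell$, and its foci are at least $d(x,z)$ apart. So it has bounded length and width $O(\sqrt\ell)$, and contains $O(\sqrt\ell/h^2)$ vertices. Thus $\operatorname{frac}(W)\le C\sqrt\ell$.

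*Lower bounds on the defect and the fraction.* For an output, $E(r)$ is within $h$ of the nondecreasing function $\mathbb E[r-u_{\hat x}(x+re)]$. Hence
$$E(r)\le E(r')+2h\qquad(r\le r').$$
Fix an integer $j$ with $(3/2)^jc_*>C_*$, and take $h$ so small that $4^{-j}R\ge\sqrt h$. By (S11), some $r\in\{4^{-1}R,\dots,4^{-j}R\}$ satisfies $E(4r)\le\frac32E(r)$.

Fix $s_1,s_2\in[r,2r]$ and an angle $|\vartheta|\le c\sqrt\ell$. Choose $y\in M$ and a unit vector $e$ uniformly, let $e'$ be $e$ rotated by $\vartheta$, and put
$$x=y-s_1e,\qquad z=y+s_2e'.$$
The length $s_3=d(x,z)\le4r$ does not depend on $y$ or $e$. For $c$ small,
$$s_1+s_2-s_3\le s_2(1-\cos\vartheta)\le c_*\ell/8.$$
Each side of this random triangle has the law used to define $E$. So the violation $Z=W(\hat x,\hat z)-W(\hat x,\hat y)-W(\hat y,\hat z)$ satisfies
$$\mathbb EZ=E(s_1)+E(s_2)-E(s_3)-(s_1+s_2-s_3)\ge2E(r)-E(4r)-6h-\frac{c_*\ell}8\ge\frac{c_*\ell}4.$$
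This proves $\operatorname{def}(W)\ge c\ell$. Since $Z\le C\ell$ always, it also shows that $Z>0$ with probability bounded below by a positive constant.

In these coordinates the volume element of $M^3$ is $s_1s_2\,ds_1\,ds_2\,d\vartheta\,de\,dy$. Integrating over $s_1$, $s_2$ and $\vartheta$, the triples of points that round to a violating triple have volume at least $c\sqrt\ell$. Each vertex triple is the rounding of a set of volume at most $Ch^6\le Cn^{-3}$. Hence $\operatorname{frac}(W)\ge c\sqrt\ell$. ∎
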